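# THE EXACT GAIN FROM THE NONCONVEX CONSTRAINT IN UNBLURRED TOMOGRAPHIC RECONSTRUCTION OF BINARY AXIALLY SYMMETRIC OBJECTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bergounioux and Srour relaxed the binary constraint of single-view tomography to $0\le u\le 1$, $(u,1-u)_2\le\alpha$. The last constraint is not convex, and we ask what it gains in accuracy. We consider open classes of piecewise smooth objects, an unblurred radiograph with noise at most $\delta$ in $L^2$, and the worst-case volume error as $\delta\to0$. With suitable parameters, the error of the global minimizers is equivalent to $\sqrt{\pi A}\,\delta/\sqrt{\log(1/\delta)}$, where $A$ is an explicit area, and no method does better. For least squares with an arbitrary convex penalty, chosen independently of the data and used without post-processing, the best error is equivalent to $2\sqrt{A/\pi}\,\delta\sqrt{\log(1/\delta)}$. The constraint thus gains the factor $\frac2\pi\log(1/\delta)$.

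**Key words:** *Abel transform, relaxation, convex regularization, optimal recovery*

**Mathematics Subject Classification:** *49Q20, 65J20, 44A12*

---

## 1 Introduction

We are concerned with the accuracy with which a binary solid of revolution can be recovered from one noisy radiograph. Abraham, Bergounioux and Trélat [1] studied the problem

$$(\mathcal P)\qquad \min\ \tfrac12\|Hu-g\|^2+\lambda J(u),\qquad u\in BV(\Omega;\{0,1\}),$$

and Bergounioux and Srour [4] introduced its smooth relaxation

$$(\mathcal P_\alpha)\qquad \min\ \tfrac12\|Hu-g\|^2+\tfrac\lambda2\|\nabla u\|^2,\qquad u\in\mathcal D_\alpha .$$

We use the following setting.

1. $\Omega=(0,1)^2$, with coordinates $r$ (distance to the axis) and $z$ (height).
2. $J$ is the total variation in $\Omega$, and $\mathcal D_\alpha=\{u\in H^1(\Omega): 0\le u\le1,\ (u,1-u)_2\le\alpha\}$.
3. There is no blur, so that
$$(Hu)(y,z)=2\int_y^1u(r,z)\frac{r}{\sqrt{r^2-y^2}}\,dr .$$
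4. The true object has meridian section $E\subset\Omega$, and $\|g-H1_E\|\le\delta$.

Here $\|\cdot\|$ and $(\cdot,\cdot)_2$ are the norm and scalar product of $L^2(\Omega)$. We write $P(F)=J(1_F)$ and $L=\log(1/\delta)$. The error of a reconstruction $u$ is the misplaced volume $V(u-1_E)$, where
$$V(w)=2\pi\int_\Omega|w|\,r\,dr\,dz .$$

The difficulty of the optimality system in [4], treated numerically in [14], comes from the constraint $(u,1-u)_2\le\alpha$. Deleting it leaves a convex obstacle problem, which we call $(\mathcal P_\infty)$. It is natural to ask whether the constraint makes the reconstruction more accurate, and whether a well chosen convex penalty could replace it.

Total variation was used for Abel inversion in [3]. The closest error estimates we know are those of Zhang and Schaeffer [15], which extend those of Gorenflo and Vessella [12]. For two binary objects with $\delta$-close radiographs, their $L^2$ inequalities bound the volume of the difference by $C\delta^{2/3}$ if the perimeters are bounded, and by $C\delta$ if the number of jumps in each slice is bounded. Convex penalties for discrete-valued unknowns are analysed in [9]. The recovery of jumps of a function of one variable under random noise is studied in [6, 11]. Celentano and Montanari [8] proved a lower bound for general convex penalties in high-dimensional Gaussian regression. Our question is in the spirit of theirs, but the model and the proof are different.

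For open classes of piecewise smooth objects, we show that the best worst-case errors as $\delta\to0$ are
$$\sqrt{\pi A}\,\frac{\delta}{\sqrt L}\quad\text{among all methods},\qquad 2\sqrt{\frac A\pi}\,\delta\sqrt L\quad\text{among convex methods}.$$
A convex method returns a least squares minimizer for a convex penalty that does not depend on $g$. With suitable parameters, the first value is attained by the global minimizers of $(\mathcal P)$ and $(\mathcal P_\alpha)$, and the second by $(\mathcal P_\infty)$. In particular the nonconvex problems have error $o(\delta)$, although the inversion of $H$ is ill posed.

The two orders have a simple origin. Moving an interface by $t$ changes the data by about $t\sqrt{\log(1/t)}$. So does a grey halo of intensity $t/|x|$ at distance $x$ from the interface, but the halo has volume $t\log(1/t)$. It is an average of displaced objects, which prevents a convex penalty from rejecting it.

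Section 2 gives the definitions and treats convex methods. In Section 3 we establish estimates for almost minimizing sets and deduce the main result, Theorem 3.5.

## 2 The Convex Problem

Fix a finite set $Z\subset[0,1]$ containing $0$ and $1$, and constants $C_0\ge2$, $q\ge1$. Put $\omega(z)=\operatorname{dist}(z,Z)^q/C_0$. A set $E\subset\Omega$ is *admissible* if the following hold.

* Over each component of $[0,1]\setminus Z$ there are $C^2$ functions $0=\rho_0<\rho_1<\dots<\rho_{N+1}=1$ of $z$, with $0\le N\le C_0$, such that the regions between consecutive graphs lie alternately inside and outside $E$. They satisfy
$$\rho_{i+1}-\rho_i>\omega,\qquad |\rho_i'|<1/\omega,\qquad|\rho_i''|<1/\omega .$$
* $P(E)<C_0$ and $A(E):=2\pi\int_0^1\sum_{i=1}^N\rho_i\,dz>1/C_0$.

Balls, shells, tori, cones and cylinders are admissible for suitable $Z,C_0,q$. The number $A(E)$ is the area of the interfaces, weighted by the modulus of the radial component of the normal. Sums over $i$ will run from $1$ to $N$.

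Let $\epsilon_i=1$ if $E$ lies just to the left of $\rho_i$, and $\epsilon_i=-1$ otherwise. Moving the interfaces by $h_i$, with $|h_i|\le\omega/4$, adds to $1_E$ the function
$$w_h=\sum_i\epsilon_i\big(1_{\{r<\rho_i+h_i\}}-1_{\{r<\rho_i\}}\big).$$
Given $\chi\in C_c^\infty((0,1)\setminus Z)$ with $0\le\chi\le1$, let $E_s$ be the set obtained with $h_i=s\chi$.

We fix a nonempty class $\mathcal C$ of admissible sets which is *open*: for each $E\in\mathcal C$ and each such $\chi$, it contains $E_s$ for small $|s|$. The class of all admissible sets is an example. We put
$$A=\sup_{E\in\mathcal C}A(E).$$

A *method* assigns one or several outputs $u\in L^2(\Omega)$ to each possible datum $g$. It may depend on $\delta$ and $\mathcal C$. Its error is
$$\mathcal E=\sup\{V(u-1_E):\ E\in\mathcal C,\ \|g-H1_E\|\le\delta,\ u\text{ an output for }g\}.$$
It is *convex* if all outputs minimize $\frac12\|Hu-g\|^2+R(u)$ for a proper convex $R:L^2(\Omega)\to(-\infty,+\infty]$ independent of $g$. A minimization problem is identified with the method that returns all its global solutions.

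Unless stated otherwise, $c$ and $C$ are positive constants depending only on $Z,C_0,q$, and $\delta$ is small.

### 2.1 Properties of the Projection Operator

The operator $H$ acts separately on each slice $z=\text{const}$. For a function $w$ we set
$$Q(z)=\int_0^1|w|\,dr,\qquad M(z)=2\pi\int_0^1|w|\,r\,dr,\qquad D(z)=\|Hw(\cdot,z)\|_{L^2(0,1)} .$$
If $|w|\le1$, then $\pi Q^2\le M$. For $B\subset(0,1)$, we denote by $\|\cdot\|_B$ and $P(F;B)$ the $L^2$ norm and the perimeter in $(0,1)\times B$.

**Lemma 2.1.** *On each slice,*
$$\int_0^1Hv\,Hw\,dy=\iint v(r)w(r')\frac{4rr'}{r+r'}\Big(\log\frac1{|r-r'|}+S(r,r')\Big)dr\,dr',\tag{2.1}$$
*where $|S|\le C+|\log(r+r')|$ and $|\nabla S|\le C/(r+r')$. If $|w|\le1$, then*
$$D^2\le CQ^2\log(2/Q)\le CQ.\tag{2.2}$$
*If $w=\sum v_i$, where $|v_i|\le1$ and $v_i$ is supported between $\rho_i$ and $\rho_i+h_i$ with $|h_i|\le\omega/4$, then*
$$D^2=\sum_i2\rho_i\Big[\Big(\int v_i\,dr\Big)^2\log\frac1{|h_i|}+O\Big(h_i^2\log\frac1\omega\Big)\Big].\tag{2.3}$$

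*Proof.* The kernel is $4rr'\int_0^{\min(r,r')}(r^2-y^2)^{-1/2}(r'^2-y^2)^{-1/2}dy$. By Landen's transformation, the integral equals $\Theta(\kappa)/(r+r')$, where
$$\kappa=\frac{|r-r'|}{r+r'},\qquad \Theta(\kappa)=\int_0^{\pi/2}(\cos^2\theta+\kappa^2\sin^2\theta)^{-1/2}d\theta .$$
The classical expansion of this elliptic integral shows that $\Theta(\kappa)+\log\kappa$ is $C^1$ on $[0,1]$. This gives (2.1) with $S=\log(r+r')+\Theta(\kappa)+\log\kappa$. The kernel is at most $C\log(2/|r-r'|)$, whence (2.2).

In the diagonal terms of (2.3), write $4rr'/(r+r')=2\rho_i+O(|h_i|)$ and
$$\log\frac1{|r-r'|}=\log\frac1{|h_i|}+\log\frac{|h_i|}{|r-r'|}.$$
The last logarithm has double integral $O(h_i^2)$. Moreover $|S|\le C\log(1/\omega)$ and $|h_i|\log(1/|h_i|)\le\rho_i\log(1/\omega)$. In the terms $i\ne j$, the kernel is at most $C\sqrt{\rho_i\rho_j}\log(1/\omega)$. □

The next estimate uses only the box constraint. As in [15], we average the inversion formula over a short interval.

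**Lemma 2.2.** *Let $E\in\mathcal C$, $0\le u\le1$ and $w=u-1_E$. Then, uniformly in $E$ and $u$,*
$$M(z)\le C\sqrt L\,D(z)+C\delta/L,\tag{2.4}$$
$$V(w)\le(2+o(1))\sqrt{AL/\pi}\,\|Hw\|+C\delta/L .\tag{2.5}$$

*Proof.* Let $a_\rho(y)=y(y^2-\rho^2)^{-1/2}1_{\{y>\rho\}}$. Fubini's theorem gives
$$\int_0^1a_\rho\,Hw\,dy=\pi\int_0^1 1_{\{r>\rho\}}w\,r\,dr .$$
Put $t=\delta/L$, and let $b_i$ be the mean of $a_\rho$ over $\rho\in(\rho_i,\rho_i+t)$. Since $|w|=(1-2\cdot1_E)w$ and $1-2\cdot1_E=\pm1+2\sum\epsilon_i1_{\{r>\rho_i\}}$, we get
$$M\le\int_0^1\phi\,Hw\,dy+Ct,\qquad \phi=\pm2+4\sum_i\epsilon_ib_i .$$
With $x=y-\rho_i>0$, we have
$$b_i(y)^2\le\Big(\frac{\rho_i}2+x\Big)\min\Big(\frac4t,\frac1{(x-t)_+}\Big)\le\frac Cx .$$
Hence $\int b_i^2\le\frac12\rho_i\log(1/t)+C$, and (2.4) follows. Also $\int b_i\le C$, and $\int b_ib_j\le C\log(1/\omega)$ for $i\neq j$. Therefore
$$\int_0^1\phi^2dy\le8\log(1/t)\sum_i\rho_i+C\log(1/\omega).$$
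As $\log(1/\omega)$ is integrable, the Cauchy–Schwarz inequality gives (2.5). □

### 2.2 Upper Estimate for $(\mathcal P_\infty)$

We need a uniform version of the Modica–Mortola construction [13], with the sine profile of the double obstacle potential [5, 7].

**Lemma 2.3.** *Let $0<\alpha\le\sigma<1/2$ and $P(F)<\infty$. There is $u\in\mathcal D_\alpha$ such that*
$$\alpha\|\nabla u\|^2\le\frac{\pi^2}{64}\Big(P(F)+14\frac\alpha\sigma\Big)^2,\qquad \|u-1_F\|_{L^1}\le C\sigma(1+P(F)).$$

*Proof.* By piecewise affine approximation and the coarea formula, there is a polygonal set of perimeter $P'\le P(F)+\alpha/\sigma$ that differs from $F$ by area at most $\sigma$. Its boundary in $\Omega$ consists of disjoint simple loops and arcs ending on $\partial\Omega$.

A component of length $l<\sigma$ cuts off a region of area at most $l^2$. Exchange the two phases in each such region in turn. The resulting set $F'$ differs from $F$ by area at most $\sigma(1+P')$. Its boundary has length at most $P'$ and at most $P'/\sigma$ components. If this boundary is empty, take $u=1_{F'}$.

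Otherwise let $d$ be the signed distance to it, positive in $F'$. The $s$-neighbourhood of a connected curve of length $l$ has area at most $2ls+\pi s^2$, so
$$|\{|d|<s\}|\le2P's+\pi s^2P'/\sigma .$$
Put $\bar P=P(F)+14\alpha/\sigma$ and $\varepsilon=8\alpha/(\pi\bar P)$. Let $u=\frac12(1+\sin(d/\varepsilon))$ where $|d|\le\pi\varepsilon/2$, and $u=1_{F'}$ elsewhere. Since $u(1-u)$ is a nonincreasing function of $|d|$,
$$(u,1-u)_2\le\int_0^{\pi\varepsilon/2}\frac{\cos^2(s/\varepsilon)}4\,2P'\Big(1+\frac{\pi s}\sigma\Big)ds\le\frac{\pi\varepsilon}8\Big(P'+4\pi\frac\alpha\sigma\Big)\le\alpha .$$
We conclude with $|\nabla u|^2\le u(1-u)/\varepsilon^2$ and $|u-1_{F'}|\le2u(1-u)$. □

**Proposition 2.4.** *If $0<\lambda=o(\delta^4)$, the error of $(\mathcal P_\infty)$ is at most $(2+o(1))\sqrt{A/\pi}\,\delta\sqrt L$.*

*Proof.* Apply Lemma 2.3 to $E$ with $\alpha=\sigma=\sqrt\lambda$. By (2.2), we get a feasible $u_0$ with $\|H(u_0-1_E)\|=o(\delta)$ and $\lambda\|\nabla u_0\|^2=o(\delta^2)$. The variational inequality for the solution $u$, tested with $u_0$, gives
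$$\|H(u-u_0)\|^2\le(g-Hu_0,H(u-u_0))_2+\tfrac\lambda4\|\nabla u_0\|^2 .$$
So $\|H(u-1_E)\|\le(1+o(1))\delta$, and (2.5) applies. □

### 2.3 Lower Estimate for All Convex Penalties

**Theorem 2.5.** *Every convex method satisfies $\mathcal E\ge(2-o(1))\sqrt{A/\pi}\,\delta\sqrt L$, where $o(1)$ does not depend on the method.*

*Proof.* We may assume $\mathcal E<\infty$. Fix $E\in\mathcal C$ and $\chi$ with $A_\chi:=2\pi\int\chi\sum\rho_i\,dz>0$. In this proof constants may depend on $E$ and $\chi$. For bounded $w$, put
$$[w]=\operatorname*{ess\,sup}_{r,z}\ \frac2\pi\Big|\int_0^1w(r',z)\frac{r'}{r+r'}\Big(\log\frac1{|r-r'|}+S(r,r')\Big)dr'\Big| .$$
By Lemma 2.1, $|(Hv,Hw)_2|\le[w]\,V(v)$, and $[w]\le C$ if $|w|\le1$.

The function $\Psi(g)=\inf_u\{\frac12\|Hu-g\|^2+R(u)\}$ is convex and locally bounded above. If $u$ attains the infimum, then $g-Hu$ is a subgradient of $\Psi$ at $g$. In particular $\Psi$ is finite and continuous. Let $g=H1_{E'}+\eta$ with $E'\in\mathcal C$ and $\|\eta\|\le\delta$, and let $u$ be an output. Since $g-Hu=\eta+H(1_{E'}-u)$, we obtain
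$$\Psi(g+Hw)\ge\Psi(g)+(\eta,Hw)_2-\mathcal E\,[w].\tag{2.6}$$

*First step: choice of an object.* Let $f(s)=\Psi(H1_{E_s})$ for $|s|\le2/L$. By (2.6) with $\eta=0$, we have $|f(s)-f(0)|\le C_1\mathcal E$. So $f(s)-C_1\mathcal EL^2s^2$ attains its maximum at some $s_*$ with $|s_*|\le1/L$.

Put $b=L^{-3}$. Let $\nu$ be the symmetric probability measure on $[-b,b]$ with $\nu((x,b])=\min(\frac12,\delta/x)$ for $0<x<b$. Its second moment is at most $4\delta b$. Define
$$g_*=H1_{E_{s_*}},\qquad W=\int1_{E_{s_*+s}}\,d\nu(s)-1_{E_{s_*}} .$$
Jensen's inequality, the choice of $s_*$ and the symmetry of $\nu$ give
$$\Psi(g_*+HW)-\Psi(g_*)\le\int\big(f(s_*+s)-f(s_*)\big)d\nu(s)\le4C_1\mathcal E\delta/L.\tag{2.7}$$

*Second step: estimates on $W$.* Let $\tilde\rho_i=\rho_i+s_*\chi$. Then
$$W(\tilde\rho_i+x,z)=\epsilon_i\operatorname{sgn}(x)\min\big(\tfrac12,\delta\chi/|x|\big)\quad\text{for }|x|<b\chi,$$
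and $W=0$ elsewhere. Thus $V(W)=(2+o(1))A_\chi\delta L$, and (2.5) applied to $E_{s_*}$ yields
$$\|HW\|\ge(1-o(1))A_\chi\,\delta\sqrt{\pi L/A}.\tag{2.8}$$

In the contribution of the $i$-th interface to $[W]$, replace $r'$ by $\tilde\rho_i$ in $r'/(r+r')$ and in $S$. Since $|xW|\le\delta$, this costs $O(\delta b\log(1/b))=o(\delta)$. The term containing $S$ then vanishes, because $W$ is odd in $x$. With $\xi=|r-\tilde\rho_i|$, what remains is at most
$$\frac2\pi\,\frac{\tilde\rho_i}{r+\tilde\rho_i}\,\delta\int_0^b\log\Big|\frac{\xi+x}{\xi-x}\Big|\frac{dx}x .$$
If $\xi\ge\sqrt b$, the integral is $O(\sqrt b)$. The case $\xi<\sqrt b$ occurs for at most one $i$. Then $\tilde\rho_i/(r+\tilde\rho_i)=\frac12+o(1)$, and the integral is at most $\int_0^\infty\log\big|\frac{1+x}{1-x}\big|\frac{dx}x=\frac{\pi^2}2$. Hence
$$[W]\le(\pi/2+o(1))\,\delta.\tag{2.9}$$

*Third step: conclusion.* Let $\theta=\delta/\|HW\|$, which tends to $0$ by (2.8). Apply (2.6) with $E'=E_{s_*}$, first to $(\eta,w)=(0,\theta W)$ and then to $(\eta,w)=(\theta HW,(1-\theta)W)$. Adding the two inequalities gives
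$$\Psi(g_*+HW)-\Psi(g_*)\ge(1-\theta)\,\delta\|HW\|-\mathcal E\,[W].$$
With (2.7)–(2.9), we find $\mathcal E\ge(2-o(1))A_\chi(\pi A)^{-1/2}\delta\sqrt L$. Finally, $A_\chi$ can be taken arbitrarily close to $A$. □

## 3 Error Estimates for $(\mathcal P)$ and $(\mathcal P_\alpha)$

We choose $K=K(\delta)$ such that
$$\frac{\log K}{\log L}\to\infty,\qquad\frac{\log K}L\to0,\tag{3.1}$$
for instance $K=e^{\sqrt L}$. The letter $\Lambda$ denotes any quantity of the form $CL^C$. Thus $\Lambda K^{-a}\to0$ and $K^C\delta^a\to0$ for every $a>0$.

Let $\mu=K\delta^2$, $k\in\{1,2\}$, $E\in\mathcal C$ and $g=H1_E+\eta$ with $\|\eta\|\le\delta$. Both problems will be reduced to the study of a set $F\subset\Omega$ such that
$$\mathcal F(F)\le\inf\mathcal F+o(\delta^2),\qquad\text{where }\ \mathcal F(F)=\tfrac12\|H1_F-g\|^2+\mu P(F)^k.\tag{3.2}$$
All remainders, including this one, are uniform in $E$, $g$ and $F$. The functions $Q,M,D$ now refer to $w=1_F-1_E$.

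Comparison with $E$, together with (2.4) and $\pi Q^2\le M$, gives
$$P(F)\le C,\qquad\|Hw\|\le C\sqrt K\delta,\qquad\int_0^1M\le\Lambda\sqrt K\delta,\qquad\int_0^1Q\le\delta^{1/3}.\tag{3.3}$$
Suppose that $F'$ agrees with $F$ for $z\notin B$, and that $P(F')\le P(F)-x+y$ with $x\ge0$ and $0\le y\le1$. If $x=0$ or $P(F')\ge c$, then (3.2) implies
$$\|Hw-\eta\|_B^2+c\mu x\le\|H1_{F'}-g\|_B^2+C\mu y+o(\delta^2).\tag{3.4}$$

We use standard facts on traces and slices of sets of finite perimeter [2, Chapter 3]. The map $z\mapsto1_F(\cdot,z)\in L^1(0,1)$ has a representative whose variation on an open interval $I$ is at most $P(F;I)$. All levels chosen below avoid the countably many that carry perimeter of $F$, so this map is continuous there.

### 3.1 Estimate on the Excess

Fix $\zeta\in C_c^1((-\frac14,\frac14);[0,1])$ with $\zeta=1$ on $[-\frac18,\frac18]$. As in the usual calibration arguments, we extend the outer normal of $E$ by
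$$Y=\sum_i\epsilon_i\zeta_i\frac{(1,-\rho_i')}{\sqrt{1+\rho_i'^2}},\qquad\zeta_i(r,z)=\zeta\Big(\frac{r-\rho_i(z)}{\omega(z)}\Big).$$
The $\zeta_i$ have disjoint supports. Writing $Y=(Y_r,Y_z)$, we have
$$|Y|\le1,\qquad |Y_z|\le1-c\omega^2,\qquad|\nabla\zeta_i|+|\operatorname{div}Y|\le C\omega^{-2}.$$
Let $n=(n_r,n_z)$ be the outer normal on the reduced boundary $\partial^*F$ in $\Omega$. We define the excess
$$X(B)=\int_{\partial^*F\cap\{z\in B\}}(1-Y\cdot n)\,d\mathcal H^1\ge0 .$$
If the closure of $I=(a,b)$ avoids $Z$, the Gauss–Green formula for $wY$ gives
$$|P(F;I)-P(E;I)-X(I)|\le\sum_{z\in\{a,b\}}(1-c\omega(z)^2)Q(z)+C\int_I\omega^{-2}Q.\tag{3.5}$$

Call $z$ *clean* if $w(\cdot,z)=w_h$ for some $h$ with $|h_i|\le\omega(z)/4$. Let $B_2=\{z:\operatorname{dist}(z,Z)>L^{-3}\}$, on which $1/\omega\le\Lambda$. Let $U$ be the set of levels in $B_2$ that are not clean.

**Lemma 3.1.** *There is a set $B_1\supset B_2$ such that*
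$$\|Hw\|_{B_1}\le3\delta,\qquad X(B_1)\le C/K,\qquad\int_{(0,1)\setminus B_1}M\le C\delta/L.$$
*Moreover $|U|\le\Lambda/K$.*

*Proof.* Shorten each component of $[0,1]\setminus Z$ at both ends by a length between $K^{-2}$ and $2K^{-2}$. By (3.3), we can do so with $Q\le2K^2\delta^{1/3}$ at the new endpoints. Let $B_1$ be the union of these intervals.

Let $F'$ equal $E$ for $z\in B_1$ and $F$ elsewhere. Each endpoint $z$ adds $Q(z)$ to the perimeter. So (3.5) gives $P(F')\le P(F)-X(B_1)+K^C\delta^{1/3}$. Also $P(F')\ge P(E;B_1)\ge c$, because $A(E)>1/C_0$. By (3.4),
$$\|Hw-\eta\|^2_{B_1}+c\mu X(B_1)\le2\delta^2,$$
which proves the first two bounds. By (2.4) and (3.3), the integral of $M$ outside $B_1$ is at most $C\sqrt{L/K}\,\delta+C\delta/L$, which proves the third.

Call a point of $\partial^*F$ *wrong* if $Y_rn_r\le0$. There $1-Y\cdot n\ge c\omega^2$. Hence the wrong points with $z\in B_2$ have total length at most $\Lambda/K$, and so does their projection on the $z$-axis. By (3.3), the set of $z\in B_2$ with $M\ge\pi\omega^2/4$ has measure at most $1/K$.

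For almost every other $z\in B_2$, the jumps of $1_F(\cdot,z)$ are points of $\partial^*F$ that are not wrong, oriented according to the sign of $n_r$. Each lies in a window $|r-\rho_i|<\omega/4$ and has the orientation of the jump of $1_E$ there. Consecutive jumps have opposite orientations, so each window contains at most one.

The intervals left by the windows have length at least $\omega/2$, and $w$ is constant on each. Since $M<\pi\omega^2/4$, it vanishes on them. So $z$ is clean. □

### 3.2 Estimate on $Q$

The noise may concentrate on $U$, so the smallness of $|U|$ is not enough for the comparison we have in mind. We also need a pointwise bound on most slices.

**Lemma 3.2.** *Let $\ell=\delta K^{6/5}$. There is a union $G\subset B_2$ of at most $1/\ell$ open intervals with disjoint closures such that $|(0,1)\setminus G|\le CL^{-3}$ and*
$$Q\le\Lambda\delta\ \text{ at their endpoints},\qquad Q\le\Lambda\delta K^{2/5}\ \text{ a.e. in }G.$$

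*Proof.* Divide each component of $B_2$ into cells of length $\ell$, discarding a remainder. Keep the cells $I$ for which
$$\int_ID^2\le L^3\delta^2\ell,\qquad X(I)+|U\cap I|\le\ell K^{-9/10}.$$
By Lemma 3.1, the others have total length at most $9L^{-3}+\Lambda K^{-1/10}\le10L^{-3}$.

At a clean level of $B_2$, (2.4) gives $Q\le M/\omega\le\Lambda(D+\delta)$. In a kept cell, at least half of any subinterval of length $s\ge\ell K^{-4/5}$ is clean. Such a subinterval therefore contains a level $z'$ with
$$Q(z')\le\Lambda\delta\sqrt{\ell/s}.\tag{3.6}$$
Use this with $s=\ell L^{-3}$ to shorten each kept cell at both ends. This defines $G$ and gives the bound at the endpoints.

Now let $z$ lie in a kept cell $I$, and take $s=\ell K^{-4/5}=\delta K^{2/5}$. Choose $z'\in I$ satisfying (3.6) within distance $s$ of $z$, and let $I'$ be the interval between them. We have
$$Q(z)\le Q(z')+P(F;I')+P(E;I'),\qquad P(E;I')\le\Lambda s .$$
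Estimating $P(F;I')$ by (3.5), with $Q\le 1$ in the integral, we obtain
$$c\,\omega(z)^2Q(z)\le2Q(z')+X(I)+\Lambda s\le\Lambda\delta K^{2/5}.\qquad\square$$

### 3.3 Estimate on the Displacement of the Interfaces

**Proposition 3.3.** *Under (3.1) and (3.2), $V(1_F-1_E)\le(1+o(1))\sqrt{\pi A(E)}\,\delta/\sqrt L$.*

*Proof.* For $z\in G$ define $h_i(z)=\epsilon_i\int_0^1\zeta_iw\,dr$. By Lemma 3.2,
$$\sum_i|h_i|\le Q\le\Lambda\delta K^{2/5}\le\omega/8.\tag{3.7}$$
In particular $w=w_h$ on $G\setminus U$. Fix $\tau\in(0,1)$. Let $F'$ have indicator $1_E+w_{\tau h}$ for $z\in G$ and agree with $F$ elsewhere.

*First step: the perimeter of $F'$.* We argue as for Steiner symmetrization. On a component $I=(a,b)$ of $G$, consider the convex functional
$$\mathcal L(f)=\sup\Big\{\int_I(p_0-p_1'f)\,dz:\ p_0,p_1\in C_c^1(I),\ p_0^2+p_1^2\le1\Big\}.$$
It equals the perimeter of the subgraph of $f$ over $I$ [10, Chapter 14]. For the field $\Phi_i=\epsilon_i\zeta_i\,(p_0,-p_1)$ we have
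$$\int_F\operatorname{div}\Phi_i=\int_E\operatorname{div}\Phi_i+\int_\Omega w\operatorname{div}\Phi_i\ge\int_I\big(p_0-p_1'(\rho_i+h_i)\big)dz-\Lambda\int_IQ .$$
These fields have disjoint supports, and $(p_0,p_1)$ may be chosen separately for each $i$. Hence
$$\sum_i\mathcal L(\rho_i+h_i)\le P(F;I)+\Lambda\int_IQ .$$
By convexity, and by (3.5) with $X\ge0$,
$$P(F';I)\le\tau\sum_i\mathcal L(\rho_i+h_i)+(1-\tau)P(E;I)\le P(F;I)+Q(a)+Q(b)+\Lambda\int_IQ .$$
The levels $a$ and $b$ add at most $2Q(a)+2Q(b)$. Summing over $I$, we get $P(F')\le P(F)+y$ with $y=\Lambda\delta/\ell+\Lambda\delta^{1/3}$. Since $\mu y=o(\delta^2)$, (3.4) gives
$$\|Hw-\eta\|_G^2\le\|Hw_{\tau h}-\eta\|_G^2+o(\delta^2).\tag{3.8}$$

*Second step: linearization.* Put $v=Hw_h$ on $G$ and $T=\int_G\sum\rho_ih_i^2\,dz$. By (2.2), (3.7) and the bound on $|U|$,
$$\|Hw-v\|_G^2\le\Lambda|U|\,\delta^2K^{4/5}=o(\delta^2).$$
In particular $\|v\|_G\le4\delta$. On $G$ we have $\log(1/|h_i|)\ge(1-o(1))L$ and $\log(1/\omega)\le C\log L$. Near each interface, the function $w_{\tau h}-\tau w_h$ has integral zero in $r$. So (2.3) gives
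$$\|v\|_G^2\ge(2-o(1))LT,\qquad\|Hw_{\tau h}-\tau v\|_G^2\le CT\log L=o(\delta^2).$$
Thus (3.8) becomes $\|v-\eta\|_G^2\le\|\tau v-\eta\|_G^2+o(\delta^2)$, whence
$$(1-\tau^2)\|v\|_G^2\le2(1-\tau)\,\delta\|v\|_G+o(\delta^2).$$
Neither $v$ nor $G$ depends on $\tau$. Letting $\delta\to0$ and then $\tau\to1$, we obtain $\|v\|_G\le(1+o(1))\delta$. Therefore $T\le(1+o(1))\delta^2/(2L)$.

*Third step: the volume.* On $G\setminus U$ we have $M\le(1+o(1))\,2\pi\sum\rho_i|h_i|$. By the Cauchy–Schwarz inequality,
$$\int_{G\setminus U}M\le(1+o(1))\sqrt{2\pi A(E)\,T}\le(1+o(1))\sqrt{\pi A(E)}\,\frac\delta{\sqrt L}.$$
The rest of $B_1$ has measure at most $CL^{-3}$. By (2.4) and Lemma 3.1, it contributes at most $C\delta/L$, as does the complement of $B_1$. □

### 3.4 Optimality of $(\mathcal P_\alpha)$

As noted in [4], one cannot recover a nonconstant binary function in $H^1(\Omega)$ by letting $\alpha\to0$. We take $\lambda$ proportional to $\alpha$ instead. The Dirichlet term then acts as a squared perimeter.

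**Lemma 3.4.** *Fix $\gamma>0$. Let $0<\alpha\le\delta^{2+\gamma}$ and $\lambda=128\alpha\mu/\pi^2$. Every solution $u$ of $(\mathcal P_\alpha)$ has a superlevel set $F$ which satisfies (3.2) with $k=2$ and $\|u-1_F\|_{L^1}\le\delta^2$.*

*Proof.* Put $\beta=\delta^{\gamma/2}$. By compactness $\mathcal F$ has a minimizer $F^*$, and $\mathcal F(F^*)\le\mathcal F(E)\le C\mu$. Lemma 2.3 with $\sigma=\beta\delta^2$, together with (2.2), provides $u^*\in\mathcal D_\alpha$ with
$$\tfrac\lambda2\|\nabla u^*\|^2\le\mu(P(F^*)+14\beta)^2,\qquad\|H(u^*-1_{F^*})\|^2\le C\beta\delta^2 .$$
So the optimal value of $(\mathcal P_\alpha)$ is at most $\inf\mathcal F+CK\sqrt\beta\,\delta^2$.

Conversely, the Cauchy–Schwarz inequality and the coarea formula give
$$\sqrt\alpha\,\|\nabla u\|\ge\int_\Omega\sqrt{u(1-u)}\,|\nabla u|=\int_0^1\sqrt{t(1-t)}\,P(\{u>t\})\,dt .$$
Since $\int_0^1\sqrt{t(1-t)}\,dt=\pi/8$, there is $t\in(\beta,1-\beta)$ such that $F=\{u>t\}$ satisfies
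$$\mu P(F)^2\le(1+C\beta)\tfrac\lambda2\|\nabla u\|^2 .$$
Moreover $|u-1_F|\le u(1-u)/\beta$, so $\|u-1_F\|_{L^1}\le\beta\delta^2$. Using (2.2) again, we get $\mathcal F(F)\le\inf\mathcal F+CK\sqrt\beta\,\delta^2$, and $K\sqrt\beta\to0$. □

**Theorem 3.5.** *Let $\mathcal C$ be a nonempty open class of admissible sets, let $K$ satisfy (3.1), and fix $\gamma>0$. As $\delta\to0$, the following hold.*

*(i) The infimum over all methods satisfies*
$$\inf\mathcal E\sim\sqrt{\pi A}\,\frac{\delta}{\sqrt{\log(1/\delta)}}.$$
*This equivalent is attained by $(\mathcal P)$ with $\lambda=K\delta^2$, and by $(\mathcal P_\alpha)$ with $0<\alpha\le\delta^{2+\gamma}$ and $\lambda=\alpha K\delta^2$.*

*(ii) The infimum over convex methods satisfies*
$$\inf\mathcal E\sim2\sqrt{A/\pi}\;\delta\sqrt{\log(1/\delta)}.$$
*This equivalent is attained by $(\mathcal P_\infty)$ with $0<\lambda=o(\delta^4)$.*

*Proof.* Part (ii) follows from Proposition 2.4 and Theorem 2.5.

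Solutions of $(\mathcal P)$ and $(\mathcal P_\alpha)$ exist by the direct method, as in [1, 4]. The upper bound for $(\mathcal P)$ is Proposition 3.3 with $k=1$. For $(\mathcal P_\alpha)$, apply Lemma 3.4 and Proposition 3.3 with $K$ replaced by $\pi^2K/128$.

The lower bound in (i) is the classical two-point argument. Fix $E\in\mathcal C$ and $\chi$ with $A'=2\pi\int\chi^2\sum\rho_i\,dz>0$. For small $s>0$, (2.3) and a direct computation give
$$\|H(1_{E_{\pm s}}-1_E)\|^2=s^2\Big(\frac{A'}\pi\log\frac1s+O(1)\Big),\qquad V(1_{E_s}-1_{E_{-s}})\ge2sA' .$$
Take $s=\theta\delta\sqrt{\pi/(A'L)}$ with $0<\theta<1$. For small $\delta$, the datum $H1_E$ is compatible with both $E_s$ and $E_{-s}$. Hence every method has $\mathcal E\ge sA'=\theta\sqrt{\pi A'}\,\delta/\sqrt L$. Let $\theta\to1$ and $A'\to A$. □

**Corollary 3.6.** *In the setting of Theorem 3.5 (i), deleting the constraint $(u,1-u)_2\le\alpha$ from $(\mathcal P_\alpha)$ multiplies its error by $(\frac2\pi+o(1))\log(1/\delta)$. If instead $\alpha\ge\sqrt{\delta L}$, the error of $(\mathcal P_\alpha)$ is at least $(2-o(1))\sqrt{A/\pi}\,\delta\sqrt L$ for every choice $\lambda=\lambda(\delta)>0$.*

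*Proof.* The first claim holds because $\alpha K\delta^2=o(\delta^4)$. For the second, we may assume $\mathcal E\le\delta L$. Every output then satisfies
$$(u,1-u)_2\le\|u-1_E\|_{L^1}\le\sqrt{\mathcal E/\pi}<\alpha .$$
It is therefore a local, hence global, solution of $(\mathcal P_\infty)$, and Theorem 2.5 applies. □

## 4 Conclusion

For piecewise smooth objects and unblurred data with small $L^2$ noise, the relaxed problem is asymptotically optimal, constant included. Its parameters can be chosen from $\delta$ alone. No convex penalty fixed in advance can replace its nonconvex constraint, and none improves asymptotically on the box constraint with a vanishing Dirichlet term.

Some questions are left open. We have not located the transition in $\alpha$ between $\delta^{2+\gamma}$ and $\sqrt{\delta L}$. Theorem 2.5 does not cover parameters chosen from the data, or thresholding of the minimizer. The upper bounds concern global minimizers, not all solutions of the optimality system of [4]. Finally, a smoothing blur removes the logarithmic singularity in (2.1) and calls for a different analysis.

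## References

[1] R. Abraham, M. Bergounioux and E. Trélat, A penalization approach for tomographic reconstruction of binary axially symmetric objects, *Appl. Math. Optim.* 58 (2008) 345–371.

[2] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[3] T.J. Asaki, R. Chartrand, K.R. Vixie and B. Wohlberg, Abel inversion using total-variation regularization, *Inverse Problems* 21 (2005) 1895–1903.

[4] M. Bergounioux and A. Srour, A relaxation method for smooth tomographic reconstruction of binary axially symmetric objects, *Pac. J. Optim.* 5 (2009) 39–51.

[5] J.F. Blowey and C.M. Elliott, The Cahn–Hilliard gradient theory for phase separation with non-smooth free energy, Part I, *European J. Appl. Math.* 2 (1991) 233–280.

[6] L. Boysen, S. Bruns and A. Munk, Jump estimation in inverse regression, *Electron. J. Stat.* 3 (2009) 1322–1359.

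[7] C. Brett, A.S. Dedner and C.M. Elliott, Phase field methods for binary recovery, arXiv:1310.4781.

[8] M. Celentano and A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, arXiv:1903.10603.

[9] C. Clason and T.B.T. Do, Convex regularization of discrete-valued inverse problems, arXiv:1707.01041.

[10] E. Giusti, *Minimal Surfaces and Functions of Bounded Variation*, Birkhäuser, Boston, 1984.

[11] A. Goldenshluger, A. Tsybakov and A. Zeevi, Optimal change-point estimation from indirect observations, *Ann. Statist.* 34 (2006) 350–372.

[12] R. Gorenflo and S. Vessella, *Abel Integral Equations*, Lecture Notes in Mathematics, Vol. 1461, Springer, Berlin, 1991.

[13] L. Modica and S. Mortola, Un esempio di Γ-convergenza, *Boll. Un. Mat. Ital. B* 14 (1977) 285–299.

[14] A. Srour and M. Jradeh, Numerical approach for a relaxed minimization problem arising in tomographic reconstruction, *Electron. J. Differential Equations* 2013, No. 133, 1–11.

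[15] L. Zhang and H. Schaeffer, Stability and error estimates of BV solutions to the Abel inverse problem, arXiv:1806.09451.
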